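\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\sP{\mathcal{P}}
\def\sN{\mathcal{N}}
\def\sB{\mathcal{B}}
\def\sG{\mathcal{G}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\mR{\mathbb{R}}
\def\ep{\varepsilon}
\def\lmin{\lambda_{\min}}
\def\lmax{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}

\title{A Coupling Proof of Exponential Capacity\\ for Gaussian Dense Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tankala and Balasubramanian introduced a dense associative memory whose patterns are Gaussian measures on $\mR^d$, compared in the 2-Wasserstein distance. Their main theorem says that it stores a number of random patterns exponential in $d$. We give a short proof of this theorem, with the same number of patterns, success probability and temperature threshold. The two queries in the contraction estimate are coupled through the pattern being recalled, so that the dominant term of the update cancels exactly. The other terms are handled by the triangle inequality and one comparison of couplings. The proof uses no derivatives and no matrix perturbation theory. It also covers non-Gaussian queries and gives basins of attraction of radius proportional to $\sqrt d$.
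\end{abstract}

\section{Introduction}
\label{Section:Introduction}

An associative memory recovers a stored pattern from a corrupted copy by iterating a map that has an attracting fixed point near each pattern \citep{hopfield}. Dense associative memories (DAMs) sharpen the energy that drives this map \citep{krotov}, and can hold exponentially many patterns in the dimension \citep{demircigil,ramsauer}. For vectors the reason is simple. The update is a softmax average of the patterns. Near one pattern all the other weights are tiny, so the update is almost constant and hence a contraction.

\citet{tb} built a DAM whose patterns are Gaussian measures, and their main theorem gives it exponential capacity. Here the update averages the optimal transport maps from the query to the patterns. These maps move with the query, and this includes the map whose weight is close to one. Their proof of contraction therefore follows means and covariances separately. It differentiates the weights and the Bures distance along geodesics, and then applies a chain of perturbation bounds for matrix products, inverses and square roots. We know of no other proof. This leads us to ask:
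\begin{quote}
\centering
\textit{Can the storage of Gaussian measures be proved\\ about as directly as the storage of vectors?}
\end{quote}

It can, if one works with random vectors instead of covariance matrices. Our \textbf{contributions} are as follows.
\begin{enumerate}[noitemsep]
    \item \textbf{A short proof of exponential capacity.} We prove \citet[Theorem 1]{tb} in full (Theorem~\ref{Theorem:Storage}). The matrix analysis is replaced by one identity between random vectors, equation~\eqref{Eq:Identity}.
    \item \textbf{Larger basins and arbitrary queries.} The same argument applies to every probability measure within distance $\frac12\sqrt{\lmin d}$ of a pattern, where $\lmin$ bounds the covariance eigenvalues of the patterns from below (Remark~\ref{Remark:Comparison}).
    \item \textbf{Retrieval bounds.} Geometric convergence and a one-step error bound come with no further work (Theorem~\ref{Theorem:Retrieval}).
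\end{enumerate}
Appendix~\ref{Section:Related} identifies the ingredients taken from earlier work.

\paragraph{Notation and definitions.}
Let $[N]=\{1,\dots,N\}$. The Euclidean norm is $|\cdot|$. For a random vector $Y$ we put $\|Y\|_2=(\E|Y|^2)^{1/2}$, and $Y\sim\nu$ means that $Y$ has law $\nu$. On the set $\sP_2(\mR^d)$ of laws with finite second moment, $W_2(\xi,\eta)$ is the infimum of $\|U-Z\|_2$ over all \emph{couplings}, that is, pairs with $U\sim\xi$ and $Z\sim\eta$. We write $T_\#\nu$ for the image of $\nu$ under $T$, and $\langle\cdot,\cdot\rangle_{L^2}$ for the integral of the product of two densities.

We need only the following textbook facts about optimal transport.
\begin{enumerate}[label=(F\arabic*),noitemsep]
    \item Optimal couplings exist, and $(\sP_2(\mR^d),W_2)$ is a complete metric space. Convergence in $W_2$ implies weak convergence and convergence of means and covariances \citep[Chapters 4 and 6]{villani}.
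    \item If $\xi$ has a density, the optimal coupling of $\xi$ and $\eta$ is unique in law and has the form $(U,T(U))$ \citep[Theorem 9.4]{villani}. If both measures are nondegenerate Gaussians, then $T(x)=Ax+b$ with $A$ symmetric positive definite \citep{takatsu}.
\end{enumerate}

\section{Energy Functional and Retrieval Operator}
\label{Section:Energy}

We recall the model of \citet{tb}. Patterns $X_1,\dots,X_N\in\sP_2(\mR^d)$ and an inverse temperature $\beta>0$ assign to each query $\xi$ an energy and a vector of weights,
\[
    E(\xi):=-\frac1\beta\log\sum_{k=1}^N e^{-\beta W_2^2(X_k,\xi)}\,,\qquad
    w_j(\xi):=\frac{e^{-\beta W_2^2(X_j,\xi)}}{\sum_{k=1}^N e^{-\beta W_2^2(X_k,\xi)}}\,.
\]
Retrieval iterates the operator $\Phi(\xi)=(\sum_j w_j(\xi)T_j)_\#\xi$, where $T_j$ transports $\xi$ optimally to $X_j$.

To express $\Phi$ through random vectors, draw $U\sim\xi$. Given $U$, draw each $V_j\sim X_j$ from the conditional law of an optimal coupling of $\xi$ and $X_j$. Then every pair $(U,V_j)$ is optimal, and we set
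\begin{equation}\label{Eq:Phi}
    \Phi(\xi):=\Law\Big(\sum_{j=1}^N w_j(\xi)V_j\Big)\,.
\end{equation}
If $\xi$ has a density, (F2) forces $V_j=T_j(U)$, so the two definitions agree. Otherwise optimal maps may not exist, but \eqref{Eq:Phi} still makes sense. In that case we fix any joint law for which all the pairs $(U,V_j)$ are optimal. Our results hold for every such choice.

\section{Storage and Retrieval of Gaussian Measures}
\label{Section:Storage}

\subsection{Storage Capacity}

The notion of storage, the sampling model and the constants below are those of \citet[Definition 1, Algorithm 2 and Assumption 1]{tb}.

\begin{definition}[Storage]\label{Def:Storage}
The patterns $X_1,\dots,X_N$ are \emph{stored with radius $\rho$} if the balls $\{\nu\in\sP_2(\mR^d):W_2(X_i,\nu)<\rho\}$ are pairwise disjoint, the $i$th ball contains exactly one fixed point $X_i^\ast$ of $\Phi$, and $\Phi^k(\xi)\to X_i^\ast$ in $W_2$ for every $\xi$ in that ball.
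\end{definition}

\begin{assumption}[Random patterns on a Wasserstein sphere]\label{Assumption:Model}
Fix $0<p<1$ and $0<\lmin\le\lmax$, and put $\kappa:=\lmax/\lmin$, $r:=\sqrt{\lmin}$,
\[
    R:=\sqrt{2d\lmax(2+\log\kappa)}\,,\qquad
    \alpha:=\frac{(1+\log\kappa)^2}{4(3+2\log\kappa)^2}\,,\qquad
    N:=\lfloor\sqrt p\,e^{\alpha d}\rfloor\,.
\]
The patterns $X_i=\sN(\mu_i,\Sigma_i)$, $i\in[N]$, are drawn independently. The matrix $\Sigma_i$ has independent uniform eigenvalues in $[\lmin,\lmax]$ and a Haar-distributed eigenbasis. The mean is $\mu_i=\sqrt{R^2-\tr\Sigma_i}\;u_i$, where $u_i$ is an independent uniform unit vector.
\end{assumption}

Thus $\|V\|_2=R$ whenever $V\sim X_i$. The threshold for the inverse temperature is
\[
    \beta_0:=\frac{\frac12\log p+\alpha d+\log(\gamma_1+\gamma_2)+2}{2\lmin d-1}\,,
\]
where
\begin{align*}
    \gamma_1&:=\Big(4R+\frac{24\kappa\lmax\sqrt d}{\sqrt{2\lmin}}\Big)\Big(4R+4\kappa(3+\sqrt d)(r+2R)\Big)\,,\\
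    \gamma_2&:=\frac1{\sqrt{2\lmin}}\Big(\frac{48\sqrt d\,\kappa\lmax^5}{\lmin^{9/2}}+\frac{16\kappa^2\lmax}{\sqrt{\lmin}}\Big)\,.
\end{align*}
We use these two expressions only through the bounds given by their first terms:
\begin{equation}\label{Eq:Gamma}
    \gamma_1\ge16R^2\,,\qquad \gamma_2\ge\tfrac{48}{\sqrt2}\,\kappa^6\sqrt d\ge33\kappa\sqrt d\,.
\end{equation}

\begin{theorem}[Storage Capacity]\label{Theorem:Storage}
Let $d\ge1$. Under Assumption~\ref{Assumption:Model}, there is an event of probability at least $1-p$ on which both of the following hold.
\begin{enumerate}
    \item For all $i\ne j$, the patterns satisfy the separation condition
    \[
        -\log\langle X_i,X_j\rangle_{L^2}\ge\frac d2\log(4\pi\lmax)+d\,.
    \]
    \item If $d\ge d_0:=\max\{4,\lfloor1/(2\lmin)\rfloor+1\}$, then $r\le R/4$, and for every $\beta\ge\beta_0$ and every $\rho\in[r,R/4]$, all $N$ patterns are stored with radius $\rho$. The fixed points $X_i^\ast$ are Gaussian.
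\end{enumerate}
\end{theorem}

\begin{remark}\label{Remark:Comparison}
Theorem 1 of \citet{tb} is the case $\rho=r$ and $\beta\ge\max\{1,\beta_0\}$. It asserts that some $d_0$ exists, and the value above is no larger than the one in their proof. The largest radius allowed here, $R/4\ge\frac12\sqrt{\lmin d}$, grows with the dimension. Their self-map and contraction estimates (Lemmas 3 and 4 there) are stated for Gaussian queries with covariance spectrum in $[\lmin,\lmax]$. Our proof treats every measure in the ball, as Definition~\ref{Def:Storage} asks.
\end{remark}

\begin{remark}\label{Remark:Idea}
Near $X_i$, the sum in \eqref{Eq:Phi} is $V_i$ plus a tiny correction, and the law of $V_i$ is $X_i$ whatever the query. When comparing two queries we may therefore use the same random vector $V_i$ for both. It cancels, and every remaining term carries a tiny weight, so crude estimates suffice. Only one of the two queries has to be Gaussian, and in the end we take that one to be the fixed point.
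\end{remark}

\subsection{Retrieval Guarantees}

The same estimates control the speed and accuracy of recall. Put
\begin{equation}\label{Eq:EpsL}
    \ep:=Ne^{-2\beta\lmin d}\,,\qquad L:=(7\kappa+20\beta R^2)\,\ep\,.
\end{equation}

\begin{theorem}[Retrieval Rate and Error]\label{Theorem:Retrieval}
Let $d\ge d_0$ and $\beta\ge\beta_0$. Then $L<1/7$. On the event of Theorem~\ref{Theorem:Storage}, every $\xi\in\sP_2(\mR^d)$ with $W_2(\xi,X_i)\le R/4$ satisfies, for all $k\ge1$,
\[
    W_2(\Phi^k(\xi),X_i^\ast)\le L^k\,W_2(\xi,X_i^\ast)\,,\qquad
    W_2(\Phi^k(\xi),X_i)\le2R\sqrt p\;e^{-(2\beta\lmin-\alpha)d}\,.
\]
\end{theorem}

For the sampled patterns, these bounds correspond to Theorems 2 and 3 of \citet{tb}. The exponent in the second bound is twice the one obtained there.

\section{Conclusion}

Once two queries are coupled through the pattern they recall, the Gaussian DAM contracts for the same reason as the vector DAM: only the terms with small weights vary. In the fixed-point argument, the Gaussian family serves only as a closed invariant set from which the transport maps to the patterns are affine and well conditioned. It would be interesting to find such sets for other families of patterns.

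\newpage
\appendix

\section{Appendix}

\subsection{Related Work}\label{Section:Related}

\emph{Associative memories.}
We keep the plan of \citet{ramsauer} and \citet{tb}: separate random patterns, show that the update is a contracting self-map near each of them, and apply Banach's theorem. Lemma~\ref{Lemma:Separation}, the deduction of $L^2$ separation from it, and the bound on the weights in Lemma~\ref{Lemma:Containment} are condensed forms of arguments in \citet{tb}. What is new is the proof of containment and contraction by coupling.

Later work treats different models. \citet{mustafi} store weighted point clouds with a Sinkhorn energy, and prove convergence under an assumed local Polyak--{\L}ojasiewicz inequality. \citet{shi} study compactly supported kernels on Riemannian manifolds.

\emph{Optimal transport.}
With the weights frozen, $\Phi$ is the barycenter iteration of \citet{alvarez}. Coupling two measures through a third is the device behind the generalized geodesics of \citet[Section 9.2]{ags}. Lemma~\ref{Lemma:Stability} is the affine version of a known stability bound for transport maps with a smooth, strongly convex potential. See \citet[Theorem 6]{manole} and \citet{balakrishnan}, and, for an earlier H\"older estimate due to Ambrosio, \citet{gigli}. The affine version takes a few lines, and we prove it below.

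\subsection{Preliminary Results}

The first lemma is the only place where the randomness of the patterns is used.

\begin{lemma}[Separation]\label{Lemma:Separation}
With probability at least $1-p$,
\begin{equation}\label{Eq:Separation}
    |\mu_i-\mu_j|\ge R\qquad\text{for all }i\ne j\,.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{Lemma:Separation}]
Let $t:=(1+\log\kappa)/(3+2\log\kappa)$, so that $\alpha=t^2/4$. We first recall the usual bound for a spherical cap. A standard Gaussian vector factors as $G=|G|u$, with $u$ uniform on the sphere and independent of $|G|$. Jensen's inequality gives $\E|G|^{2k}\ge d^k$. For a unit vector $v$, the even moments of $\langle u,v\rangle$ are therefore at most those of $\langle G,v\rangle/\sqrt d$, and the odd moments vanish. Hence $\E e^{s\langle u,v\rangle}\le e^{s^2/(2d)}$, and Markov's inequality with $s=dt$ gives $\P(\langle u,v\rangle>t)\le e^{-2\alpha d}$.

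By a union bound, $\langle u_i,u_j\rangle\le t$ for all $i\ne j$, except with probability at most $N^2e^{-2\alpha d}\le p$. Since $|\mu_i|^2\ge R^2-d\lmax=d\lmax(3+2\log\kappa)$ for every $i$, we then have
\[
    |\mu_i-\mu_j|^2\ge2|\mu_i||\mu_j|(1-t)\ge2d\lmax(2+\log\kappa)=R^2\,.\qedhere
\]
\end{proof}

The second lemma says that an optimal coupling remains optimal up to a constant factor when it is pulled back by an affine transport map.

\begin{lemma}[Stability]\label{Lemma:Stability}
Let $\xi,\eta\in\sP_2(\mR^d)$ and $T(z)=Az+b$, where $A$ is symmetric with eigenvalues in $[a_-,a_+]\subset(0,\infty)$. If $(U,V)$ is an optimal coupling of $\xi$ and $T_\#\eta$, then $Z:=T^{-1}(V)$ has law $\eta$ and
\[
    \|U-Z\|_2\le\sqrt{a_+/a_-}\;W_2(\xi,\eta)\,.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{Lemma:Stability}]
Since $T$ is invertible, $Z\sim\eta$. The quadratic costs $|x-T(z)|^2$ and $\langle x-z,A(x-z)\rangle$ have the same mixed term $-2\langle x,Az\rangle$. Over couplings of $\xi$ and $\eta$, their expectations thus differ by a constant. The pair $(U,Z)$ minimizes the first, so it minimizes the second. Comparing it with a $W_2$-optimal coupling $(U',Z')$ of $\xi$ and $\eta$ gives
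\[
    a_-\|U-Z\|_2^2\le\E\langle U-Z,A(U-Z)\rangle\le\E\langle U'-Z',A(U'-Z')\rangle\le a_+W_2^2(\xi,\eta)\,.\qedhere
\]
\end{proof}

For the remaining two lemmas, assume \eqref{Eq:Separation}, $d\ge d_0$ and $\beta\ge\beta_0$. From $2\le2+\log\kappa\le2\kappa$ and $d\ge4$ we get
\begin{equation}\label{Eq:Radius}
    4r\le2r\sqrt d\le R\le2\kappa r\sqrt d\,.
\end{equation}
As $2\lmin d>1$ and $N\le\sqrt p\,e^{\alpha d}$, the condition $\beta\ge\beta_0$ gives $\ep\le e^{-\beta-2}/(\gamma_1+\gamma_2)$. By \eqref{Eq:Gamma} and $\beta e^{-\beta}\le e^{-1}$, it follows that $\kappa\sqrt d\,\ep\le e^{-2}/33$ and $\beta R^2\ep\le e^{-3}/16$. Both numbers are below $1/200$, so
\begin{equation}\label{Eq:Small}
    2R\ep\le r/2\,,\qquad L\le27/200<1/7\,.
\end{equation}
Fix $i\in[N]$ and define
\[
    \sB_i:=\{\xi\in\sP_2(\mR^d):W_2(\xi,X_i)\le R/4\}\,,\qquad
    \sG_i:=\{\eta\text{ Gaussian}:W_2(\eta,X_i)\le r/2\}\subset\sB_i\,.
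\]
The definition of $\sG_i$ allows degenerate Gaussians, although we will see that it contains none.

\begin{lemma}[Containment]\label{Lemma:Containment}
If $\xi\in\sB_i$, then $w_j(\xi)\le\ep/N$ for all $j\ne i$, and $W_2(\Phi(\xi),X_i)\le2R\ep\le r/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{Lemma:Containment}]
For $j\ne i$ we have $W_2(X_i,X_j)\ge|\mu_i-\mu_j|\ge R$, so $W_2(\xi,X_j)\ge3R/4$. Using \eqref{Eq:Radius},
\[
    w_j(\xi)\le\frac{w_j(\xi)}{w_i(\xi)}\le e^{-\beta[(3R/4)^2-(R/4)^2]}=e^{-\beta R^2/2}\le e^{-2\beta\lmin d}=\frac\ep N\,.
\]
The vectors in \eqref{Eq:Phi} satisfy $\|V_j\|_2=R$ and $V_i\sim X_i$. Therefore
\[
    W_2(\Phi(\xi),X_i)\le\Big\|\sum_{j\ne i}w_j(\xi)(V_j-V_i)\Big\|_2\le2R\ep\,,
\]
which is at most $r/2$ by \eqref{Eq:Small}.
\end{proof}

\begin{lemma}[Contraction]\label{Lemma:Contraction}
If $\xi\in\sB_i$ and $\eta\in\sG_i$, then $\Phi(\eta)\in\sG_i$ and
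\[
    W_2(\Phi(\xi),\Phi(\eta))\le L\,W_2(\xi,\eta)\,.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{Lemma:Contraction}]
Write $h:=W_2(\xi,\eta)$.

\emph{Step 1: the maps from $\eta$.}
For a unit vector $v$, let $\sigma_\nu(v)$ be the standard deviation of $\langle v,\cdot\rangle$ under $\nu$. Then $r\le\sigma_{X_j}(v)\le\sqrt\kappa\,r$ for every $j$. Standard deviation is a seminorm bounded by the $L^2$ norm, so $|\sigma_\eta(v)-\sigma_{X_i}(v)|\le W_2(\eta,X_i)\le r/2$. This gives
\[
    \tfrac12r\le\sigma_\eta(v)\le\tfrac32\sqrt\kappa\,r\,.
\]
Thus $\eta$ is nondegenerate, and by (F2) its optimal map to $X_j$ is $T_j(z)=A_jz+b_j$ with $A_j$ symmetric positive definite. In particular $\Phi(\eta)$ is Gaussian, and it lies in $\sG_i$ by Lemma~\ref{Lemma:Containment}. If $v$ is a unit eigenvector of $A_j$ with eigenvalue $a$, then $\sigma_{X_j}(v)=a\,\sigma_\eta(v)$. So all eigenvalues of $A_j$ lie in $[2/(3\sqrt\kappa),\,2\sqrt\kappa]$.

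\emph{Step 2: the weights.}
For each $k$, the distances $W_2(\xi,X_k)$ and $W_2(\eta,X_k)$ are at most $R/4+2R$ and differ by at most $h$. Their squares thus differ by at most $5Rh$. Passing from $\xi$ to $\eta$ changes the numerator and the denominator of $w_j$ each by a factor between $e^{-5\beta Rh}$ and $e^{5\beta Rh}$, so it changes $\log w_j$ by at most $10\beta Rh$. Since $|x-y|\le\max\{x,y\}\,|\log x-\log y|$ for $x,y>0$, Lemma~\ref{Lemma:Containment} yields
\begin{equation}\label{Eq:Weights}
    \sum_{j\ne i}|w_j(\xi)-w_j(\eta)|\le10\beta R\ep h\,.
\end{equation}

\emph{Step 3: the coupling.}
Take $U,V_1,\dots,V_N$ as in the definition \eqref{Eq:Phi} of $\Phi(\xi)$, and put $Z_j:=T_j^{-1}(V_j)$. By Lemma~\ref{Lemma:Stability} and Step 1, $Z_j\sim\eta$ and $\|U-Z_j\|_2\le\sqrt{3\kappa}\,h$ for every $j$. Hence
\begin{equation}\label{Eq:Maps}
    \|A_j(Z_j-Z_i)\|_2\le2\sqrt\kappa\cdot2\sqrt{3\kappa}\,h\le7\kappa h\,.
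\end{equation}
Now $Y:=\sum_jw_j(\xi)T_j(Z_j)$ has law $\Phi(\xi)$, because $T_j(Z_j)=V_j$. Also $Y':=\sum_jw_j(\eta)T_j(Z_i)$ has law $\Phi(\eta)$, because $Z_i\sim\eta$. Both weight vectors sum to one, so
\begin{equation}\label{Eq:Identity}
    Y-Y'=\sum_{j\ne i}w_j(\xi)\,A_j(Z_j-Z_i)+\sum_{j\ne i}\big(w_j(\xi)-w_j(\eta)\big)\big(T_j(Z_i)-T_i(Z_i)\big)\,.
\end{equation}
The first sum has norm at most $7\kappa\ep h$, by \eqref{Eq:Maps} and Lemma~\ref{Lemma:Containment}. The second has norm at most $20\beta R^2\ep h$, by \eqref{Eq:Weights} and $\|T_j(Z_i)\|_2=R$. Therefore $W_2(\Phi(\xi),\Phi(\eta))\le\|Y-Y'\|_2\le Lh$.
\end{proof}

\subsection{Proof of Theorem~\ref{Theorem:Storage}}

\begin{proof}[Proof of Theorem~\ref{Theorem:Storage}]
We work on the event \eqref{Eq:Separation}, which has probability at least $1-p$ by Lemma~\ref{Lemma:Separation}.

For part (1), note that $\langle X_i,X_j\rangle_{L^2}$ is the density of $\sN(0,\Sigma_i+\Sigma_j)$ at $\mu_i-\mu_j$. The eigenvalues of $\Sigma_i+\Sigma_j$ lie in $[2\lmin,2\lmax]$, so
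\[
    \langle X_i,X_j\rangle_{L^2}\le(4\pi\lmin)^{-d/2}e^{-R^2/(4\lmax)}=(4\pi\lmax)^{-d/2}e^{-d}\,.
\]

For part (2), the inequality $r\le R/4$ is in \eqref{Eq:Radius}. By (F1), a $W_2$-limit of Gaussians is Gaussian, so $\sG_i$ is complete. It contains $X_i$, and Lemma~\ref{Lemma:Contraction} with \eqref{Eq:Small} shows that $\Phi$ is a contraction of $\sG_i$ into itself. Banach's theorem gives a fixed point $X_i^\ast\in\sG_i$.

Let $\xi\in\sB_i$ be arbitrary. Its iterates stay in $\sB_i$ by Lemma~\ref{Lemma:Containment}, so repeated use of Lemma~\ref{Lemma:Contraction} with $\eta=X_i^\ast$ gives
\begin{equation}\label{Eq:Convergence}
    W_2(\Phi^k(\xi),X_i^\ast)\le L^k\,W_2(\xi,X_i^\ast)\longrightarrow0\,.
\end{equation}
In particular $\sB_i$ contains no other fixed point. For $\rho\in[r,R/4]$, the open ball of radius $\rho$ about $X_i$ contains $X_i^\ast$ and lies in $\sB_i$. These balls are pairwise disjoint, since $W_2(X_i,X_j)\ge R>2\rho$ for $i\ne j$. All conditions of Definition~\ref{Def:Storage} are met.
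\end{proof}

\subsection{Proof of Theorem~\ref{Theorem:Retrieval}}

\begin{proof}[Proof of Theorem~\ref{Theorem:Retrieval}]
The bound on $L$ is \eqref{Eq:Small}, and the first inequality is \eqref{Eq:Convergence}. For the second, apply Lemma~\ref{Lemma:Containment} to $\Phi^{k-1}(\xi)\in\sB_i$ and use $N\le\sqrt p\,e^{\alpha d}$ in \eqref{Eq:EpsL}.
\end{proof}

\end{document}
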